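\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title[General position of mixed $q$-Gaussian variables]{General position and atoms of polynomials in mixed $q$-Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given finitely many mixed $q$-Gaussian variables with arbitrary parameters $q_{ij}\in[-1,1]$, we prove that the von Neumann rank of any polynomial matrix in these variables depends only on which pairs commute, which pairs anticommute and which variables square to one. Thus the atoms of a self-adjoint polynomial, and their weights, are constant on each open face of the cube of parameters. The parameters may be replaced by measurable kernels, provided each kernel is a.e.\ equal to $1$, a.e.\ equal to $-1$, or a.e.\ of modulus less than one. We deduce the Atiyah property for all these families: ranks are multiples of an explicit power of $1/2$, and are integers when no variable squares to one. The proof uses no conjugate variables. It rests on rotation invariance and on a positivity improving property of second quantization. The same property shows that a projection and its image under a unitary $q$-Brownian motion, $|q|<1$, are in general position at every positive time, whenever the parameters coupling the noise to the projection have modulus less than one.
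\end{abstract}

\maketitle

\section{Reminder}
Let $(M,\tau)$ be a von Neumann algebra with a faithful normal tracial state. Two projections $P,Q\in M$ always satisfy
\begin{equation*}
\tau(P\wedge Q)\geq \max(\tau(P)+\tau(Q)-1,0),
\end{equation*}
and they are in general position when equality holds. Free projections have this property (\cite{VDN}). Demni and Hmidi proved in \cite{DH} that so do $P$ and $Y_tPY_t^{\star}$ for every $t>0$, where $Y$ is a free unitary Brownian motion free from $P$ (see \cite{CK}, \cite{IU}, \cite{Ham} for two different projections). They drew attention to one feature of their result. The spectral distribution of $PY_tPY_t^{\star}P$ moves with $t$, yet its weight at $1$ takes the free value at once and never changes. We shall prove a rigidity of this kind for all polynomials, along the deformation which joins commuting, anticommuting and free variables.

The relevant quantity is the rank. If $r$ is an $N\times N$ matrix of operators affiliated with $M$, then $\rk(r)\in[0,N]$ is the value of $\mathrm{Tr}\otimes\tau$ on the support projection of $r$. For instance $\tau(P\wedge Q)=1-\rk(2-P-Q)$, and the spectral distribution of a self-adjoint operator $p$ gives the weight $1-\rk(p-\lambda)$ to $\lambda$.

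Let $(S,ds)$ be a standard $\sigma$-finite measure space and let $q:S\times S\to[-1,1]$ be symmetric and measurable. Following Bo\.zejko and Speicher (\cite{Spe}, \cite{BS}), there are self-adjoint operators $X(k)$, linear in $k\in L^2_{\mathbb{R}}(S)$ and generating a tracial von Neumann algebra $M(S)$, such that
\begin{equation}\label{Wick}
\tau(X(k_1)\cdots X(k_n))=\sum_{\pi}\int\prod_{c=\{a,b\}\in\pi}k_a(s_c)k_b(s_c)\prod_{\{c,c'\}\ \mathrm{crossing}}q(s_c,s_{c'})\prod_{c\in\pi}ds_c .
\end{equation}
The sum runs over the pair partitions of $\{1,\dots,n\}$, whose blocks we call chords.

By a \emph{mixed $q$-Gaussian family} we mean a family $X_i=X({\bf 1}_{S_i})$, $i\in I$, where $(S_i)_{i\in I}$ is a finite partition of $S$ into sets of measure one and where, on each block $S_i\times S_j$ (including $i=j$), one of the following holds:
\begin{equation}\label{Tri}
q=1\ \text{a.e.},\qquad q=-1\ \text{a.e.},\qquad |q|<1\ \text{a.e.}
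\end{equation}
We set $\eps_{ij}=1,-1,0$ accordingly. When every $S_i$ is a point, \eqref{Tri} is no restriction and we get the usual mixed $q$-Gaussian variables, for an arbitrary symmetric matrix $(q_{ij})$ with entries in $[-1,1]$. These include Gaussian and semicircular systems, Clifford generators and the generators of right-angled Coxeter groups. Mixed $q$-Gaussian variables also occur as limits of Sachdev--Ye--Kitaev Hamiltonians (\cite{LS}).

If $\bar q_{ij}$ is the mean of $q$ on $S_i\times S_j$, then \eqref{Wick} gives $\|X_iX_j\mp X_jX_i\|_2^2=2(1\mp\bar q_{ij})$ for $i\neq j$, and $\|X_i^2-1\|_2^2=1+\bar q_{ii}$. Hence the relations
\begin{equation}\label{Rel}
X_iX_j=X_jX_i,\qquad X_iX_j=-X_jX_i\quad(i\neq j),\qquad X_i^2=1
\end{equation}
hold exactly when $\eps_{ij}=1$, $\eps_{ij}=-1$ and $\eps_{ii}=-1$ respectively. In the last case we call the index $i$ \emph{fermionic}. The main result says that these quadratic relations determine every rank.

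\begin{teo}\label{THM}
Let $X$ and $\tilde X$ be mixed $q$-Gaussian families with the same index set. Then
\begin{equation*}
\rk r(X)=\rk r(\tilde X)
\end{equation*}
for every matrix $r$ of noncommutative polynomials if and only if $X$ and $\tilde X$ satisfy the same relations among \eqref{Rel}. In that case any self-adjoint polynomial has the same atoms, with the same weights, at $X$ and at $\tilde X$.
\end{teo}

\begin{cor}\label{COR}
Let $X$ be a mixed $q$-Gaussian family and let $I=I_1\sqcup I_2$, with $\eps_{ij}=0$ for $i\in I_1$, $j\in I_2$. Then every polynomial matrix in $X$ has the rank it would have if the two subfamilies were free. In particular, if projections $P$ and $Q$ are polynomials in the first and in the second subfamily respectively, then they are in general position and $PQP$ has no eigenvalue in $(0,1)$.
\end{cor}

Here is an example with genuine kernels. Let each $S_i$ be $(0,\infty)$ with some probability measure. Take $q=-1$ inside $I_1$ and inside $I_2$, and $q(s,s')=-e^{-xss'}$ between them. This form is suggested by the eikonal factors used to describe quantum scrambling (\cite{SYY}, \cite{PT}). Each subfamily generates a Clifford algebra. For $x=0$, even projections in the two algebras commute and $\tau(P\wedge Q)=\tau(P)\tau(Q)$. For every $x>0$ they are in general position, although $|q|$ need not be bounded away from one.

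The values taken by the rank are quantized.

\begin{teo}\label{ATI}
Let $X$ be a mixed $q$-Gaussian family and let $\omega$ be the largest size of a set of fermionic indices whose variables pairwise commute or anticommute. Then $\rk r(X)\in2^{-\omega}\mathbb{Z}$ for every polynomial matrix $r$. If no index is fermionic, all ranks are integers and a self-adjoint polynomial in $X$ is either a scalar or has no atom.
\end{teo}

The denominator cannot be lowered when the $\omega$ variables commute, as the product of the projections $(1+X_i)/2$ shows.

For free semicircular variables, the integrality of ranks is due to Shlyakhtenko and Skoufranis (\cite{SS}), and atoms of polynomials in general free variables are described in \cite{ACSY}. Mai, Speicher and Yin showed that all tuples admitting conjugate variables have the same, integer, ranks (\cite{MSY}). Conjugate variables were constructed by Miyagawa and Speicher for a single parameter $q\in(-1,1)$ (\cite{MS}), and the construction extends to scalar parameters with $\max|q_{ij}|<1$ (\cite{ZY}). Theorems \ref{THM} and \ref{ATI} are therefore known in the interior of the cube. That approach stops as soon as one relation \eqref{Rel} holds, since conjugate variables exclude algebraic relations. On the boundary, H.~Yang proved the absence of atoms for the anticommutator of two fermionic variables (\cite{HY}). At the points which correspond to right-angled Coxeter groups, Theorem \ref{ATI} is the theorem of Linnell, Okun and Schick (\cite{LOS}), which we shall use. What is new here is the treatment of all the faces of the cube and of kernels.

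Our method also extends the theorem of \cite{DH} to noises which are not free. Let $S=S_0\sqcup\mathbb{R}_+$, with Lebesgue measure on $\mathbb{R}_+$, and set $B_t=X({\bf 1}_{[0,t]})$. Assume that $q$ is a constant in $(-1,1)$ on $\mathbb{R}_+\times\mathbb{R}_+$. The unitary $q$-Brownian motion $Y_t$ is the limit of
\begin{equation*}
e^{\ii(B_{t_n}-B_{t_{n-1}})}\cdots e^{\ii(B_{t_1}-B_{t_0})}
\end{equation*}
as the mesh of the subdivision $0=t_0<\dots<t_n=t$ tends to zero. We keep the letter $\tau$ for $\mathrm{Tr}\otimes\tau$.

\begin{teo}\label{BM}
Assume moreover that for $t\in\mathbb{R}_+$ and $s\in S_0$, the number $q(t,s)$ does not depend on $t$ and has modulus less than one for a.e.\ $s$. The kernel on $S_0\times S_0$ is arbitrary. Then for all projections $P,Q\in M_N(M(S_0))$ and all $t>0$,
\begin{equation*}
\tau(P\wedge Y_tQY_t^{\star})=\max_g\,[\tau(P\wedge g)+\tau(Q\wedge g)-\tau(g)],
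\end{equation*}
where $g$ runs over the projections of $M_N(\mathbb{C})$. For $N=1$, the projections $P$ and $Y_tQY_t^{\star}$ are in general position.
\end{teo}

When $q$ vanishes on $\mathbb{R}_+\times S$, the process $Y$ is Biane's free unitary Brownian motion (\cite{Bia}), and the case $N=1$, $P=Q$ is the result of \cite{DH}.

The starting point of the proofs is that differentiating an operator along a symmetry gives a relation between its kernel and its cokernel. This idea goes back to Voiculescu's argument for general position (\cite{Voi}, Section 12) and is central in \cite{MSY}. The symmetry used here is the rotation of a variable into a fresh copy of itself, familiar from Popa's malleable deformations (\cite{Pop}). We show that the copy may then be replaced by any operator obeying the same commutation rules. This produces flows which change the distribution of the family but none of its ranks.

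Section \ref{S2} contains the positivity improving property, from which Theorem \ref{BM} is derived in Section \ref{S3}. Section \ref{S4} gives a criterion for a flow to preserve ranks, and Section \ref{S5} provides the means to check it. Theorem \ref{THM} and Corollary \ref{COR} are proved in Section \ref{S6}, and Theorem \ref{ATI} in Section \ref{S7}.

\section{Supports and second quantization}\label{S2}

\subsection{The Fock space and affiliated operators}
Let $H=L^2(S)$. The map $F(s,s')\mapsto q(s,s')F(s',s)$ is a self-adjoint contraction of $H\otimes H$ satisfying the braid relation. By \cite{BS}, the associated symmetrizers of $H^{\otimes n}$ are positive and define a Fock space. The operator $X(k)$ is the sum of the creation and annihilation operators of $k$, and \eqref{Wick} gives the vacuum moments.

These moments are cyclically invariant and bounded by $(n-1)!!\prod\|k_a\|$. Hence polynomials applied to the vacuum are analytic vectors for each $X(k)$, and products of the unitaries $e^{\ii X(k)}$ can be expanded in convergent series. It follows that the vacuum is a cyclic trace vector for the algebra $M(S)$ generated by these unitaries. So $L^2(M(S))$ is the Fock space, and polynomials are dense in $L^p(M(S))$ for all finite $p$. We shall use the following standard facts (compare \cite{BKS}).

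\begin{itemize}
\item For $E\subset S$, the conditional expectation $\E_E$ onto $M(E)$ acts on $H^{\otimes n}$ as multiplication by ${\bf 1}_E^{\otimes n}$.
\item If $q=\eps\in\{1,-1\}$ on $E\times E'$ and $k,k'$ are supported in $E,E'$, then exchanging two neighbours in \eqref{Wick} gives
\begin{equation}\label{CAR}
X(k)X(k')-\eps X(k')X(k)=(1-\eps)\langle k,k'\rangle .
\end{equation}
\item We may adjoin to $S$ \emph{copies} of its subsets, the kernel being pulled back from $S$. Let $O$ be an orthogonal operator which acts, at each $s\in S$, on the coordinates indexed by $s$ and its copies. Then $X(k)\mapsto X(Ok)$ preserves \eqref{Wick}. It defines a trace-preserving automorphism, which acts on $H^{\otimes n}$ as $O^{\otimes n}$. Examples are changes of sign, permutations of copies, and rotations between a set and a copy of it.
\end{itemize}

For a measurable function $\kappa:S\to[-1,1]$, let $\Gamma(\kappa)$ act on $H^{\otimes n}$ as multiplication by $\kappa^{\otimes n}$. It is the rotation by the angle $\arccos\kappa(s)$ towards a copy of $S$, followed by $\E_S$. So it is a unital, trace-preserving, completely positive map of $M(S)$.

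For polynomials $u,v$, the number $\tau(u\Gamma(\kappa)v)$ is obtained from \eqref{Wick} by inserting a factor $\kappa(s_c)$ for every chord $c$ joining $u$ to $v$. Consequently, if $k$ vanishes on $E$, then
\begin{equation}\label{Chord}
\tau(uX(k)vX(k))=\int k(s)^2\,\tau\big(u\,\Gamma(q(s,\cdot))v\big)\,ds,\qquad u,v\in M(E).
\end{equation}
Indeed, for polynomials the two letters $X(k)$ must be paired together, and their chord crosses exactly the chords joining $u$ to $v$. The general case follows by density.

We write $\U$ for the algebra of operators affiliated with the ambient von Neumann algebra. It is complete for convergence in measure, and its product is jointly continuous (\cite{Nel}). Every matrix $r$ over $\U$ has a partial inverse $r^+$, such that $1-r^+r$ and $1-rr^+$ are the projections onto the kernels of $r$ and $r^{\star}$. The rank is lower semicontinuous for convergence in measure, and operators of small rank are small in measure. If trace-preserving automorphisms tend to the identity pointwise in $L^2$, they do so in measure on $\U$. All maps are applied to matrices entrywise.

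\subsection{Positivity improvement}
In the commutative setting, the next statement is close to Simon's theorem that ergodic symmetric Markov semigroups improve positivity (\cite{Sim}). The proof given here is by unique continuation.

\begin{pro}\label{POS}
Let $\kappa:S\to[-1,1]$ be measurable and set $\kappa^{\circ}=\kappa{\bf 1}_{\{|\kappa|=1\}}$. For every positive $z\in M_N(M(S))$,
\begin{equation*}
\supp\Gamma(\kappa)z=\supp\Gamma(\kappa^{\circ})z .
\end{equation*}
\end{pro}

\begin{proof}
Put $y=\Gamma(\kappa)z$, $g=\supp y$ and $h=1-g$. Fix $\eta\in(0,1)$ and let $E=\{|\kappa|\leq\eta\}$. Let $\beta_\theta$ be the rotation of angle $\theta$ between $E$ and a copy of $E$, and let $\delta$ be its generator on $L^2$.

Write $y=\sum_my_m$, where $y_m$ is the component of $y$ having exactly $m$ coordinates in $E$. Then $\|y_m\|_2\leq\eta^m\|z\|_2$ and $\|\delta^ny_m\|_2\leq m^n\|y_m\|_2$. So $\theta\mapsto\beta_\theta(y)$ is real analytic with values in $L^2$.

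For $|c|<1/\eta$, let $\kappa_c$ be equal to $c\kappa$ on $E$ and to $\kappa$ elsewhere. It takes values in $[-1,1]$, so the analytic function
\begin{equation*}
F(c)=\tau(h\,\Gamma(\kappa_c)z)=\sum_mc^m\tau(hy_m)
\end{equation*}
is nonnegative. It vanishes at the interior point $c=1$, hence $F(c)=O((1-c)^2)$. Since $\E_S\beta_\theta(y)=\Gamma(\kappa_{\cos\theta})z$, we get
\begin{equation}\label{Flat}
\|h\beta_\theta(y)\|_2^2\leq\|y\|\,\tau(h\beta_\theta(y))=\|y\|F(\cos\theta)=O(\theta^4).
\end{equation}

Now let $x$ be in the domain of $\delta$, with $hx=0$. Then $x=yv$ with $v=y^+x$, and by \eqref{Flat}
\begin{equation*}
\theta^{-1}h\beta_\theta(x)=\big(\theta^{-1}h\beta_\theta(y)\big)\beta_\theta(v)\longrightarrow0
\end{equation*}
in measure. Thus $h\delta(x)=0$. By induction $h\delta^n(y)=0$ for all $n$, and by analyticity $h\beta_\theta(y)=0$ for all $\theta$.

This means that $\beta_\theta(g)\leq g$, and equality holds because the traces agree. Therefore $g=\E_S\beta_{\pi/2}(g)=\E_{S\setminus E}(g)$. Letting $\eta\to1$, we find that $g$ has its entries in $M(R)$, where $R=\{|\kappa|=1\}$. By faithfulness of $\E_R$, the projection $g$ is then also the support of $\E_R(y)=\Gamma(\kappa^{\circ})z$.
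\end{proof}

\section{The unitary $q$-Brownian motion}\label{S3}
We first check that $Y_t$ exists. If $u$ and $v$ belong to the algebras of two disjoint time intervals, then the Fock vector of $uv$ is $u\otimes v$, and inner products of such vectors factorize. The vectors
\begin{equation*}
y_{s,t}=e^{-(t-s)/2}\sum_{n\geq0}\ii^n{\bf 1}_{\{t>s_1>\dots>s_n>s\}}
\end{equation*}
have norm one and satisfy $y_{s,u}=y_{t,u}\otimes y_{s,t}$. Both $y_{s,t}$ and $e^{\ii(B_t-B_s)}$ are equal to $1+\ii(B_t-B_s)+O(t-s)$ in $L^2$. Their inner product is real, hence equal to $1-O((t-s)^2)$.

It follows that the ordered products over subdivisions of $[s,t]$ converge in $L^2$ to $y_{s,t}$. So $y_{s,t}$ is the vector of a unitary $Y_{s,t}\in M([s,t])$, and $Y_t=Y_{0,t}=Y_{s,t}Y_s$.

\begin{proof}[Proof of Theorem \ref{BM}]
Set $Q_t=Y_tQY_t^{\star}$, $e=P\wedge Q_t$ and $e'=(1-P)\wedge(1-Q_t)$. Adjoin a copy of $\mathbb{R}_+$. For $0<h<t$, let $\alpha_h$ exchange $[t-h,t]$ with its copy. Put
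\begin{equation*}
U=Y_{t-h,t},\qquad \Delta=B_t-B_{t-h},\qquad U'=\alpha_h(U),\qquad \Delta'=\alpha_h(\Delta).
\end{equation*}
Since $\alpha_h(e)\leq P$, we have $e'\alpha_h(e)=0$. Since $\alpha_h(e)\leq U'U^{\star}Q_tUU'^{\star}$, we also have $e'UU'^{\star}\alpha_h(e)=0$. Subtracting,
\begin{equation*}
e'(U-U')U'^{\star}\alpha_h(e)=0.
\end{equation*}

As $h\to0$, the contraction $U'^{\star}\alpha_h(e)$ tends to $e$ in $L^2$, hence in $L^4$. Moreover $U-U'=\ii(\Delta-\Delta')+O(h)$ in $L^2$ and $\|\Delta\|_4=O(\sqrt h)$. Thus $\|e'(\Delta-\Delta')e\|_2=o(\sqrt h)$. Changing the sign on the copy gives the same estimate for $\Delta+\Delta'$, so $\|e'\Delta'e\|_2^2=o(h)$.

By \eqref{Chord} this last quantity is $h\,\tau(e'\Gamma(\kappa)e)$, where $\kappa=q(t,\cdot)$. Hence $\tau(e'\Gamma(\kappa)e)=0$. Here $\kappa^{\circ}=0$. By Proposition \ref{POS}, the support of $\Gamma(\kappa)e$ is the support $g\in M_N(\mathbb{C})$ of the matrix of traces of the entries of $e$. We have proved that
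\begin{equation*}
P\wedge Q_t\leq g\leq P\vee Q_t .
\end{equation*}

Apply this to $P\wedge g$ and $Q\wedge g$. As $g$ commutes with $Y_t$, neither $e$ nor $g$ changes, and we obtain $g=(P\wedge g)\vee(Q_t\wedge g)$. Therefore
\begin{equation*}
\tau(e)=\tau(P\wedge g)+\tau(Q\wedge g)-\tau(g).
\end{equation*}
For any other scalar projection $g$, the right-hand side is at most $\tau(P\wedge Q_t\wedge g)\leq\tau(e)$.
\end{proof}

\section{Flows preserving the rank}\label{S4}
In this section $X=(X_i)_{i\in I}$ is any finite family in $\U$, and $\A$ is the unital algebra it generates. For $\xi\in\A^I$ and a polynomial matrix $r$, set
\begin{equation*}
D_\xi r=\frac{d}{dt}\Big|_{t=0}r(X+t\xi).
\end{equation*}
We call $\xi$ \emph{admissible} if, for every $r$ and every matrix $v$ over $\U$ with $r(X)v=0$, there is a matrix $w$ over $\U$ such that
\begin{equation}\label{Adm}
(D_\xi r)v+r(X)w=0.
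\end{equation}
Admissible tuples form a vector space. If $\xi$ is admissible, then $r(X)=0$ implies $D_\xi r=0$. So $X_i\mapsto\xi_i$ defines a derivation $D$ of $\A$, which we call admissible too.

The counting argument which ends the next proof is borrowed from Jaikin-Zapirain's treatment of natural extensions of rank functions (\cite{JZ}).

\begin{pro}\label{FLOW}
Let $D$ be an admissible derivation. Assume that $\A$ is generated by eigenvectors of $D$ with eigenvalues in $\ii\mathbb{Z}$. Then $\rk(e^{\theta D}r)=\rk r$ for every matrix $r$ over $\A$ and every $\theta\in\mathbb{C}$.
\end{pro}

\begin{proof}
Let $r$ have size $N\times N$, and let $K,K'$ be the projections onto the kernels of $r,r^{\star}$. The matrix $r(\theta)=e^{\theta D}r$ is a Laurent polynomial in $z=e^{\ii\theta}$. We first regard it as a formal power series in $\theta$. Put $b=r(\theta)-r$ and
\begin{equation*}
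V=(1+r^+b)^{-1}K,\qquad V'=K'(1+br^+)^{-1},\qquad\Sigma=K'b(1+r^+b)^{-1}K .
\end{equation*}
From $r(\theta)=r(1+r^+b)+K'b=(1+br^+)r+bK$ we get
\begin{equation*}
r(\theta)V=\Sigma=V'r(\theta).
\end{equation*}

We claim that $\Sigma=0$. Otherwise let $\theta^m\Sigma_m$ be its first nonzero term, so that $m\geq1$. The congruence $r(\theta)V\equiv0$ modulo $\theta^m$ is a linear system for the first $m$ coefficients of $V$, with coefficients $D^nr/n!$. Applying $D$ to these coefficients replaces $r(\theta)$ by its derivative $\dot r(\theta)$. By admissibility there is $W$ with
\begin{equation*}
\dot r(\theta)V+r(\theta)W\equiv0\pmod{\theta^m}.
\end{equation*}
Multiplying by $V'$ gives $V'\dot r(\theta)V\equiv0$. On the other hand, differentiating $r(\theta)V=\Sigma$ and multiplying by $V'$ gives
\begin{equation*}
V'\dot r(\theta)V=V'\dot\Sigma-\Sigma\dot V\equiv m\theta^{m-1}\Sigma_m\pmod{\theta^m}.
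\end{equation*}
This contradiction proves the claim.

Multiply $r(\theta)$ by a power of $z$ to obtain a polynomial $\rho(z)$, of degree at most $d$ say. For a monic complex polynomial $p$ of degree $m>d$, let $R_p$ be the matrix of multiplication by $\rho$ on $(\U[z]/(p))^N$ in the basis $1,z,\dots,z^{m-1}$. Its first $(m-d)N$ columns do not depend on $p$. So the ranks of any two of these matrices differ by at most $dN$.

If $p=(z-1)^m$, then $\U[z]/(p)=\U[\theta]/(\theta^m)$. By the claim, $R_p$ annihilates the operator of multiplication by $V$, which has rank $m\tau(K)$. Hence $\rk R_p\leq m\rk r$. If $p$ has distinct roots $z_1,\dots,z_m$, then $R_p$ is similar to the direct sum of the $\rho(z_j)$. Thus
\begin{equation*}
\sum_{j=1}^m\rk\rho(z_j)\leq m\rk r+dN
\end{equation*}
for all distinct $z_1,\dots,z_m$.

Let these points tend to a given $z\neq0$, use lower semicontinuity, and then let $m\to\infty$. We get $\rk(e^{\theta D}r)\leq\rk r$. The same inequality for $e^{\theta D}r$ and $-\theta$ gives equality.
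\end{proof}

\section{Kernels of linear pencils}\label{S5}
We return to a mixed $q$-Gaussian family and fix an index $i$. Let $L_i$ be the algebra of the union of the sets $S_j$ with $\eps_{ij}\neq0$. Let $\sigma_i$ be the automorphism which changes the sign on the sets $S_j$ with $\eps_{ij}=-1$ and on their copies. For a matrix $z$ over $\U$, let $\ell_i(z)$ be the smallest projection with entries in $L_i$ such that $\ell_i(z)z=z$. If $z$ is bounded, this is the support of the conditional expectation of $zz^{\star}$ onto $L_i$.

Adjoin a copy of $S_i$, and write $k'$ for the copy of $k\in L^2_{\mathbb{R}}(S_i)$ and $X'$ for the copy of $X_i$. Let $\alpha_\theta$ be the rotation
\begin{equation*}
X(k)\mapsto\cos\theta\,X(k)+\sin\theta\,X(k'),\qquad X(k')\mapsto\cos\theta\,X(k')-\sin\theta\,X(k).
\end{equation*}
By \eqref{CAR},
\begin{equation}\label{Graded}
X(k')g=\sigma_i(g)X(k'),\qquad g\in L_i .
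\end{equation}

\subsection{Replacing the copy}
The first lemma holds, with the same proof, when $I$ is countable.

\begin{lem}\label{TRANS}
Let $y,z$ be matrices of operators affiliated with $M(S)$. If $yX'z=0$, then $y\,\sigma_i(\ell_i(z))=0$.
\end{lem}

\begin{proof}
Replacing $y$ and $z$ by $(1+yy^{\star})^{-1}y$ and $z(1+z^{\star}z)^{-1}$, we may assume that they are bounded. By \eqref{Chord},
\begin{equation*}
0=\|yX'z\|_2^2=\int_{S_i}\tau\big(y^{\star}y\,\Gamma(q(s,\cdot))(zz^{\star})\big)\,ds .
\end{equation*}
The integrand is nonnegative, so it vanishes for a.e.\ $s$. By \eqref{Tri} and Fubini's theorem, for a.e.\ $s\in S_i$ the function $\kappa=q(s,\cdot)$ satisfies $\kappa^{\circ}=\eps_{ij}$ a.e.\ on each $S_j$. Then $\Gamma(\kappa^{\circ})$ is the expectation onto $L_i$ followed by $\sigma_i$, and Proposition \ref{POS} concludes.
\end{proof}

A \emph{pencil} is a square matrix of polynomials of degree at most one in $X$.

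\begin{lem}\label{ADM}
Let $\xi\in\A$. Suppose that $\xi f=\sigma_i(f)\xi$ whenever $f=\ell_i(K)$ and $K$ is the kernel projection of a pencil. Then the tuple with entry $\xi$ at $i$ and zero elsewhere is admissible. This holds in particular if $\xi g=\sigma_i(g)\xi$ for all $g\in L_i$.
\end{lem}

\begin{proof}
Let $r$ be a pencil, let $u$ be the scalar matrix multiplying $X_i$ in $r$, and let $K,K'$ be the kernel projections of $r,r^{\star}$. We have
\begin{equation*}
K'(\alpha_\theta(r)-r)\alpha_\theta(K)=0.
\end{equation*}
Dividing by $\theta$ and letting $\theta\to0$ gives $K'uX'K=0$. By Lemma \ref{TRANS}, $K'u\sigma_i(f)=0$, where $f=\ell_i(K)$. Hence
\begin{equation*}
K'u\xi K=K'u\xi fK=K'u\sigma_i(f)\xi K=0,
\end{equation*}
and $w=-r^+u\xi v$ solves \eqref{Adm}.

Now let $r$ be arbitrary and $r(X)v=0$. Introduce the unknowns $v_\mu=\mu(X)v$ for all monomials $\mu$ of degree at most that of $r$. The equations $v_{x_j\mu}=X_jv_\mu$, together with $r(X)v=0$ written as a scalar relation among the $v_\mu$, form a system of degree one. It is a pencil after padding with zeros. The corresponding solution $(w_\mu)$ of \eqref{Adm} satisfies $w_\mu=\mu(X)w_1+(D_\xi\mu)v$, by induction on the degree. Its last equation is then \eqref{Adm} for $r$, with $w=w_1$.
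\end{proof}

\subsection{The fermionic case}
If $i$ is fermionic, then $L_i$ contains the Clifford algebra of $L^2_{\mathbb{R}}(S_i)$, and the last condition in Lemma \ref{ADM} may be too strong. We show that the projections $f$ involve only the generator $X_i$ of this Clifford algebra. There is nothing to prove when $S_i$ is a point.

\begin{lem}\label{DESC}
Let $i$ be fermionic and let $K$ be the kernel projection of a pencil $r$. Then $f=\ell_i(K)$ has its entries in the von Neumann algebra $L_i^0$ generated by $X_i$ and by the $M(S_j)$ with $j\neq i$, $\eps_{ij}\neq0$.
\end{lem}

\begin{proof}
We drop the index $i$ from $L_i,\sigma_i,\ell_i$. The main point is to find a matrix $T$ of operators affiliated with $L$ such that, in measure,
\begin{equation}\label{Deriv}
\lim_{\theta\to0}\theta^{-1}(1-f)\alpha_\theta(f)=TX'.
\end{equation}

Let $E$ be the union of the $S_j$ with $\eps_{ij}=0$, and adjoin copies $E_n$ of $E$ indexed by the nonzero integers. Let $\beta_n$ exchange $E$ with $E_n$. It fixes $L$ and commutes with $\sigma$ and $\alpha_\theta$. The Fock space splits orthogonally according to the finite set of copies which are occupied. This has two consequences.

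First, put $K_n=\beta_n(K)$. The averages of the $K_n$, along any infinite set of indices, converge in $L^2$ to the expectation of $K$ onto $L$. As $K_n\leq f$, we get
\begin{equation}\label{Join}
f=\bigvee_{n>0}K_n=\bigvee_{n>0}K_{-n}.
\end{equation}
Second, consider an operator affiliated with the algebra generated by $L$ and the $M(E_n)$. If it is invariant under the permutations of the pairs $(E_n,E_{-n})$, $n>0$, then it is affiliated with $L$. For bounded operators this is because a nonempty finite set of copies has an infinite orbit. The general case follows by polar and spectral decomposition.

Since $(1-f)K=0$, we have $1-f=yr$ with $y=(1-f)r^+$. If $Kv=v$, then $\alpha_\theta(r)\alpha_\theta(v)=0$ and
\begin{equation*}
(1-f)\alpha_\theta(v)=y(r-\alpha_\theta(r))\alpha_\theta(v).
\end{equation*}
Let $u$ be the coefficient of $X_i$ in $r$ and set $z_n=-\beta_n(y)u$. The same computation for $\beta_n(r)$ gives
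\begin{equation}\label{Lim}
\lim_{\theta\to0}\theta^{-1}(1-f)\alpha_\theta(v)=z_nX'v\qquad\text{whenever }K_nv=v .
\end{equation}

In this paragraph all operators are affiliated with the algebra of $S$ and the $E_n$. Suppose that $v_n=K_nv_n$ for $1\leq n\leq p$ and that $\sum v_n=0$. Then $\sum z_nX'v_n=0$ by \eqref{Lim}. Apply Lemma \ref{TRANS} to the row $(z_n)$ and the column $(v_n)$. The automorphism $\gamma$ which exchanges every $E_n$ with $E_{-n}$ fixes $L$, so the columns $(v_n)$ and $(\gamma(v_n))$ have the same projection $\ell$. Hence $\sum z_n\sigma\gamma(v_n)=0$. In other words,
\begin{equation*}
w_n=\sigma(K_{-n})w_n\quad\text{and}\quad\sum_{n\leq p}w_n=0\qquad\text{imply}\qquad\sum_{n\leq p}z_nw_n=0 .
\end{equation*}
The projection $\pi_p=\bigvee_{n\leq p}\sigma(K_{-n})$ can be written as $\sum_{n\leq p}\sigma(K_{-n})a_n$. Put $T_p=\sum_{n\leq p}z_n\sigma(K_{-n})a_n$. By the above implication, $T_p$ maps any sum $\sum_{n\le p} w_n$ with $w_n=\sigma(K_{-n})w_n$ to $\sum z_nw_n$. In particular $T_{p'}\pi_p=T_p$ for $p'\geq p$.

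By \eqref{Join}, $\pi_p$ increases to $\sigma(f)$. So $(T_p)$ is a Cauchy sequence for the rank, and its limit in measure $T$ is the unique matrix such that
\begin{equation*}
T=T\sigma(f),\qquad T\sigma(K_{-n})=z_n\sigma(K_{-n})\quad(n>0).
\end{equation*}
It is affiliated with the algebra generated by $L$ and the $M(E_n)$, since the $a_n$ can be chosen so. By uniqueness it is invariant under the permutations of the pairs $(E_n,E_{-n})$, so it is affiliated with $L$.

Permutations of the negative indices alone therefore fix both $T$ and $z_n$. They yield $(T-z_n)\sigma(K_{-m})=0$ for all $m,n>0$, that is, $z_n\sigma(f)=T$. By \eqref{Graded}, the limit in \eqref{Lim} is thus equal to $z_nX'fv=TX'v$ for every $n>0$. By linearity,
\begin{equation*}
\theta^{-1}(1-f)\alpha_\theta(v)\longrightarrow TX'v\qquad\text{for }v=K_1\vee\dots\vee K_p .
\end{equation*}
Replacing $v$ by $f$ changes both sides by operators of rank at most $\tau(f-v)$, which tends to zero uniformly in $\theta$. As $TX'f=T\sigma(f)X'=TX'$, this proves \eqref{Deriv}.

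Now let $k\in L^2_{\mathbb{R}}(S_i)$. Apply $\alpha_\theta$ to the identity $X(k')\sigma(f)=fX(k')$ and multiply on the left by $\theta^{-1}(1-f)$. Using \eqref{Graded} we get
\begin{multline*}
\cos\theta\,X(k')\,\sigma\big(\theta^{-1}(1-f)\alpha_\theta(f)\big)-\frac{\sin\theta}{\theta}(1-f)X(k)\sigma(\alpha_\theta(f))\\
=\theta^{-1}(1-f)\alpha_\theta(f)\,\alpha_\theta(X(k')).
\end{multline*}
Let $\theta\to0$. Since $\sigma(X')=-X'$ and $X(k')\sigma(T)=TX(k')$, it follows from \eqref{Deriv} and \eqref{CAR} that
\begin{equation*}
(1-f)X(k)\sigma(f)=-T\big(X(k')X'+X'X(k')\big)=-2\langle k,{\bf 1}_{S_i}\rangle\,T .
\end{equation*}
If $k$ is a unit vector orthogonal to ${\bf 1}_{S_i}$, the projection $X(k)\sigma(f)X(k)$ is therefore dominated by $f$. It equals $f$ because it has the same trace.

Let $k$ run over an orthonormal basis of ${\bf 1}_{S_i}^{\perp}$. The automorphism $g\mapsto X(k)\sigma(g)X(k)$ of $L$ changes the sign of $X(k)$, and it fixes the generators given by the other basis vectors as well as $L_i^0$. The space $L^2(L)$ is spanned by products of a Clifford monomial in these generators with an element of $L_i^0$. So the common fixed vectors are those of $L^2(L_i^0)$, and the lemma follows.
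\end{proof}

\section{Proof of Theorem \ref{THM} and Corollary \ref{COR}}\label{S6}
Call a family \emph{reduced} if every $S_i$ is a point, $q_{ij}=\eps_{ij}$ for $i\neq j$, and $q_{ii}\in\{-1,0\}$. There is exactly one reduced family satisfying the same relations \eqref{Rel} as $X$. We pass from $X$ to it by changing one variable at a time.

\begin{lem}\label{STEP}
Let $X$ be a mixed $q$-Gaussian family and let $i\in I$. Adjoin an index $*$, with $S_*$ a point, by setting $q=\eps_{ij}$ on $S_*\times S_j$ for all $j\in I$ and $q_{**}=\min(\eps_{ii},0)$. Then the rank of a polynomial matrix in $(X_j)_{j\in I}$ does not change when $X_i$ is replaced by $X_*$.
\end{lem}

\begin{proof}
The enlarged family satisfies \eqref{Tri}, and we apply the two previous sections to it.

Assume first that $i$ is not fermionic. We claim that
\begin{equation*}
X_*g=\sigma_i(g)X_*\quad(g\in L_i),\qquad X_ig=\sigma_*(g)X_i\quad(g\in L_*).
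\end{equation*}
For the generators attached to an index $j\neq i,*$, this follows from \eqref{CAR} and $\eps_{*j}=\eps_{ij}$. If $\eps_{ii}=0$, the algebras $L_i$ and $L_*$ have no other generators. If $\eps_{ii}=1$, the remaining generators belong to the abelian algebra $M(S_i\cup S_*)$, which is fixed by $\sigma_i$ and $\sigma_*$. The claim follows.

By Lemma \ref{ADM} and linearity, the derivation given by $DX_i=X_*$, $DX_*=-X_i$ and $DX_j=0$ otherwise is admissible. Proposition \ref{FLOW} applies, the generating eigenvectors being $X_i\pm\ii X_*$ and the other $X_j$. The automorphism $e^{\pi D/2}$ sends $X_i$ to $X_*$, as required.

Assume now that $i$ is fermionic. Adjoin one more index $0$, with $S_0$ a point. Set $q_{00}=-1$ and $q=1$ on $S_0\times(S_i\cup S_*)$. For $j\in I\setminus\{i\}$, set $q=-1$ on $S_0\times S_j$ if $\eps_{ij}=-1$, and $q=1$ there otherwise. The rows $i$ and $*$ of the matrix $\eps$ coincide, so $L_*=L_i$, $\sigma_*=\sigma_i$ and $\ell_*=\ell_i$. Put
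\begin{equation*}
c=\ii X_iX_*X_0 .
\end{equation*}
This operator anticommutes with $X_i$ and $X_*$ and commutes with $X_0$. If $j\in I\setminus\{i\}$, $\eps_{ij}\neq0$ and $k$ is supported in $S_j$, then $cX(k)=\eps_{ij}^3X(k)c$. Thus $cg=\sigma_i(g)c$ for all $g\in L_i^0$.

By Lemmas \ref{ADM} and \ref{DESC}, there are admissible derivations $D_1,D_2$ with $D_1X_i=c$ and $D_2X_*=c$, each vanishing on the other variables. Since $X_i,X_*,X_0$ square to one, $D_1c=-X_i$ and $D_2c=-X_*$. So Proposition \ref{FLOW} applies to both. The automorphism $e^{\pi D_1/2}$ sends $X_i$ to $c$, and $e^{-\pi D_2/2}$ sends $c$ to $X_*$. Both fix $X_j$ for $j\in I\setminus\{i\}$, and the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM} and Corollary \ref{COR}]
Applying Lemma \ref{STEP} to each index in turn, we see that $X$ has the same ranks as the reduced family with the same relations \eqref{Rel}. This proves that the condition of the theorem is sufficient. It is necessary because a relation holds exactly when the corresponding polynomial has rank zero. The statement about atoms follows by considering $p-\lambda$.

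In the situation of the corollary, replace $q$ by zero between the two subfamilies. This changes neither their individual distributions nor the relations \eqref{Rel}. After this change, the pairings which contribute to \eqref{Wick} have no crossing between the two subfamilies. So mixed free cumulants vanish and the subfamilies are free. Theorem \ref{THM} gives the first assertion. The second follows by applying it to $2-P-Q$ and $PQP-\lambda$, since it holds for free projections (\cite{VDN}).
\end{proof}

\begin{rem}
Condition \eqref{Tri} cannot be dropped from Theorem \ref{THM}. The normalized sum of two independent symmetric Bernoulli variables is of the form $X({\bf 1}_S)$, for a two-point space $S$ and a kernel taking the values $\pm1$. Like a semicircular variable it does not square to one, yet it is atomic. The theorem does apply to such an example after refining the partition.
\end{rem}

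\section{Analysis of the ranks}\label{S7}
It remains to prove Theorem \ref{ATI}. We use the following result on groups. Let $G$ contain the commutator subgroup of a finitely generated right-angled Coxeter group as a normal subgroup of finite index. Let $n$ be a common multiple of the orders of the finite subgroups of $G$. Then every matrix over $\mathbb{C}[G]$ has von Neumann rank in $n^{-1}\mathbb{Z}$. This is proved in \cite{LOS} for algebraic coefficients. It extends to complex coefficients by the base change theorem of \cite{JZ}, since $G$ is residually finite and hence sofic.

\begin{proof}[Proof of Theorem \ref{ATI}]
By Theorem \ref{THM} we may assume that $X$ is reduced. Its variables are then symmetries or semicircular, hence bounded. We shall approximate $X$ by elements of a group algebra.

Fix $m\geq1$. For each non-fermionic $i$, adjoin $2m$ fermionic one-point indices $(i,l)$, $1\leq l\leq2m$. We say that $i$ and the $(i,l)$ lie over $i$, and that $(i,l)$ is even if $l$ is even. Between distinct indices lying over the same $i$, set $q=0$. Between indices lying over $i\neq j$, set $q=|\eps_{ij}|$ if at least one of them is even, and $q=\eps_{ij}$ otherwise. Put $Z_i=X_i$ if $i$ is fermionic, and otherwise
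\begin{equation*}
Z_i=\frac1{\sqrt{2m}}\sum_{l=1}^m(g_{il}+g_{il}^{-1}),\qquad g_{il}=X_{(i,2l-1)}X_{(i,2l)}.
\end{equation*}
We claim that for every polynomial matrix $r$,
\begin{equation}\label{Approx}
\rk r(X)=\lim_{m\to\infty}\rk r(Z).
\end{equation}

For non-fermionic $i$, both $\xi=X_i$ and $\xi=Z_i$ satisfy $\xi g=\sigma_i(g)\xi$ on $L_i$. So the derivation which sends each such $X_i$ to $\ii(X_i-Z_i)$, and all fermionic variables to zero, is admissible. By Proposition \ref{FLOW},
\begin{equation*}
\rk r(Z+z(X-Z))=\rk r(X),\qquad z\neq0 .
\end{equation*}
Letting $z\to0$ gives $\rk r(Z)\leq\rk r(X)$.

Conversely, $Z$ converges to $X$ in moments, by the usual central limit argument (\cite{Spe}). When a moment is expanded, terms in which some $g_{il}^{\pm1}$ occurs only once vanish. Among the others, only those in which each occurs exactly twice survive as $m\to\infty$. Two occurrences with the same exponent give two crossing chords with $q=0$. Two occurrences with opposite exponents give two parallel chords, which together contribute the same crossing factors as a chord of $X_i$. The normalization compensates for the $2m$ choices attached to each such pair.

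Hence the distribution of $r(Z)^{\star}r(Z)$ converges weakly to that of the bounded operator $r(X)^{\star}r(X)$. So $\rk r(X)\leq\liminf\rk r(Z)$, and \eqref{Approx} follows.

It suffices now to show that $\rk r(Z)\in2^{-\omega}\mathbb{Z}$. Let $V$ be the set of fermionic indices of the enlarged family. Let $W$ be the right-angled Coxeter group with generators $s_v$, $v\in V$, where $s_v$ and $s_{v'}$ commute when $q_{vv'}\neq0$. Let $C$ be the central extension of $(\mathbb{Z}/2)^V$ by $\{\pm1\}$ with involutive generators $c_v$, where two distinct generators anticommute if $q_{vv'}=-1$ and commute otherwise. Let $\tilde W\subset W\times C$ consist of the pairs having the same image in $(\mathbb{Z}/2)^V$. It is a central extension of $W$ by $\zeta=(1,-1)$, and
\begin{equation*}
(s_v,c_v)\mapsto X_v,\qquad\zeta\mapsto-1
\end{equation*}
defines a representation of $\tilde W$.

The trace of this representation vanishes on nonempty words which are reduced in $W$. Indeed, suppose a pairing contributes to \eqref{Wick}, and consider a chord enclosing no other chord. Every enclosed letter belongs to a chord crossing it, so it commutes in $W$ with the letter at its two ends. Thus the word can be shortened. The trace is therefore the canonical trace of $\tilde W$, cut down by the central projection $(1-\zeta)/2$ and multiplied by two.

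Let $G\subset\tilde W$ consist of the elements whose image in $(\mathbb{Z}/2)^V$ has equal coordinates at $(i,2l-1)$ and $(i,2l)$, for all $i,l$. The $Z_i$ come from $\mathbb{C}[G]$, and $[W,W]\times\{1\}$ is a normal subgroup of finite index in $G$.

A finite subgroup of $W$ is conjugate into a subgroup generated by pairwise commuting $s_v$. Such a set of generators never contains both $s_{(i,2l-1)}$ and $s_{(i,2l)}$. So the image in $W$ of a finite subgroup of $G$ is conjugate into a subgroup generated by pairwise commuting $s_v$ with $v\in I$. Every finite subgroup of $G$ thus has order dividing $2^{\omega+1}$.

Ranks over $\mathbb{C}[G]$ consequently lie in $2^{-\omega-1}\mathbb{Z}$. Cutting down by $(1-\zeta)/2$ and multiplying by two, we obtain $\rk r(Z)\in2^{-\omega}\mathbb{Z}$. Finally, if $\omega=0$, then $\rk(p(X)-\lambda)\in\{0,1\}$ for every polynomial $p$, which is the last assertion.
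\end{proof}

\begin{thebibliography}{99}
\bibitem{ACSY} O. Arizmendi, G. C\'ebron, R. Speicher, S. Yin. Universality of free random variables: atoms for non-commutative rational functions. arXiv:2107.11507.
\bibitem{Bia} P. Biane. Free Brownian motion, free stochastic calculus and random matrices. \emph{Fields Inst. Commun.} 12 (1997), 1--19.
\bibitem{BKS} M. Bo\.zejko, B. K\"ummerer, R. Speicher. $q$-Gaussian processes: non-commutative and classical aspects. \emph{Comm. Math. Phys.} 185 (1997), 129--154.
\bibitem{BS} M. Bo\.zejko, R. Speicher. Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces. \emph{Math. Ann.} 300 (1994), 97--120.
\bibitem{CK} B. Collins, T. Kemp. Liberation of projections. \emph{J. Funct. Anal.} 266 (2014), 1988--2052.
\bibitem{DH} N. Demni, T. Hmidi. General position of a projection and its image under a free unitary Brownian motion. arXiv:1302.4844.
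\bibitem{Ham} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. \emph{Anal. PDE} 11 (2018), 2137--2148.
\bibitem{IU} M. Izumi, Y. Ueda. Remarks on free mutual information and orbital free entropy. \emph{Nagoya Math. J.} 220 (2015), 45--66.
\bibitem{JZ} A. Jaikin-Zapirain. The base change in the Atiyah and the L\"uck approximation conjectures. \emph{Geom. Funct. Anal.} 29 (2019), 464--538.
\bibitem{LOS} P. Linnell, B. Okun, T. Schick. The strong Atiyah conjecture for right-angled Artin and Coxeter groups. \emph{Geom. Dedicata} 158 (2012), 261--266.
\bibitem{LS} W. Liu, H. Shen. Limit joint distributions of SYK models with partial interactions, mixed $q$-Gaussian models and asymptotic $\varepsilon$-freeness. arXiv:2602.00789.
\bibitem{MSY} T. Mai, R. Speicher, S. Yin. The free field: realization via unbounded operators and Atiyah property. \emph{J. Funct. Anal.} 285 (2023).
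\bibitem{MS} A. Miyagawa, R. Speicher. A dual and conjugate system for $q$-Gaussians for all $q$. \emph{Adv. Math.} 413 (2023).
\bibitem{Nel} E. Nelson. Notes on non-commutative integration. \emph{J. Funct. Anal.} 15 (1974), 103--116.
\bibitem{PT} G. Penington, E. Tabor. The algebraic structure of gravitational scrambling. arXiv:2508.21062.
\bibitem{Pop} S. Popa. Deformation and rigidity for group actions and von Neumann algebras. \emph{Proc. ICM Madrid 2006}, Vol. I, 445--477.
\bibitem{SS} D. Shlyakhtenko, P. Skoufranis. Freely independent random variables with non-atomic distributions. \emph{Trans. Amer. Math. Soc.} 367 (2015), 6267--6291.
\bibitem{Sim} B. Simon. Ergodic semigroups of positivity preserving self-adjoint operators. \emph{J. Funct. Anal.} 12 (1973), 335--339.
\bibitem{Spe} R. Speicher. Generalized statistics of macroscopic fields. \emph{Lett. Math. Phys.} 27 (1993), 97--104.
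\bibitem{SYY} D. Stanford, Z. Yang, S. Yao. Subleading Weingartens. arXiv:2107.10252.
\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, VI: liberation and mutual free information. \emph{Adv. Math.} 146 (1999), 101--166.
\bibitem{VDN} D. Voiculescu, K. Dykema, A. Nica. \emph{Free Random Variables}. CRM Monograph Series 1, Amer. Math. Soc., 1992.
\bibitem{HY} H. Yang. Factoriality of mixed $q$-Gaussian algebras at the boundary. arXiv:2611.05064.
\bibitem{ZY} Z. Yang. A conjugate system for twisted Araki--Woods von Neumann algebras of finite dimensional spaces. \emph{Int. Math. Res. Not.} (2024).
\end{thebibliography}

\end{document}
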